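# How Little Must Be Tested? The Best Case of Causal Discovery with Logical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Deduction lets a causal discovery algorithm skip conditional independence tests (CITs) whose outcomes follow from earlier ones. Yet the deduce-first algorithm DF-PC always performs at least $\binom m2$ tests on $m$ variables, and standard procedures for verifying a proposed graph spend one test on every missing edge. We ask whether this quadratic floor is unavoidable. For deduction by graphoid rules, we prove that one test per missing edge is necessary under every schedule. For deduction from faithfulness to a DAG, far fewer tests suffice. Every connected DAG of bounded degree is determined up to Markov equivalence by $O(m)$ pairwise CITs. For every $m$, some DAG of bounded degree is determined by only $O(\log^2 m)$ of them. No DAG is determined by fewer than $(1-o(1))\log_2 m$.

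## 1 INTRODUCTION

Constraint-based methods recover a causal graph from the outcomes of CITs [Spirtes et al., 2000]. These outcomes are logically related, so some can be inferred instead of measured. Building on Kim et al. [2024], the DF-PC algorithm of Kim and Lee runs a test only when its graphoid rules fail to supply the answer.

In the best case, DF-PC performs exactly the $\binom m2$ marginal tests. Its analysis adds that an algorithm without prior knowledge cannot avoid them. This raises a natural question: **if deduction is used to the full, how few tests can identify a causal graph?**

Earlier work points toward a quadratic answer for sparse graphs. The basis set of Shipley [2000] and the membership test of Zhang et al. [2024] both check each missing edge separately. The empty graph does require $\binom m2$ tests [Mokhtarian et al., 2021]. An undirected clique of size $s$ in the essential graph forces $2^{\Omega(s)}$ tests [Zhang et al., 2024, Franquesa Monés et al., 2026], although this is only a constant when the degree is bounded. Closest to our question, Faller and Janzing [2026] distinguish statements implied by graphoid axioms from statements implied only by a graphical model. They use the latter to detect and correct errors. We measure how many tests each kind of implication can replace, and find an exponential gap.

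**Motivating example** Suppose that $m-1$ tests return
$$X_1\not\perp X_m,\qquad X_1\perp X_{i+1}\mid X_i\quad(1<i<m).\tag{1}$$
The dependence gives a collider-free path from $X_1$ to $X_m$. This path must contain $X_{m-1}$, its part up to $X_{m-1}$ must contain $X_{m-2}$, and so on. It is therefore $X_1,X_2,\dots,X_m$.

Now suppose an edge joins $X_i$ and $X_j$ with $j\ge i+2$. Since $X_1\perp X_j\mid X_{j-1}$, the path $X_1,\dots,X_i,X_j$ needs a collider, so $X_{i-1}\to X_i\leftarrow X_j$. The collider-free path then continues as $X_i\to\dots\to X_j$, which creates a cycle. Thus (1) identifies the chain, although almost no pair was tested.

**Contributions** First, we show that graphoid rules, even with composition and weak transitivity, never save an independence finding. Second, we reduce the number of tests needed to verify a connected bounded-degree DAG from quadratic to linear. Finally, we prove that the best case of causal discovery is polylogarithmic: it lies between $(1-o(1))\log_2m$ and $O(\log^2m)$.

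## 2 PRELIMINARIES

**Notations** Let $G=(\mathbf V,\mathbf E)$ be a DAG on $m$ variables, with maximum degree $\Delta$. A test $CI(x;y\mid S)$ has two *single* variables as endpoints, and its *order* is $|S|$. Every vertex counts as its own ancestor. A set is *ancestral* if it contains the parents of its members. The *moral graph* joins two vertices if they are adjacent or have a common child.

**Assumptions** We assume the causal Markov condition, faithfulness, causal sufficiency and an oracle tester. Test outcomes therefore coincide with d-separation.

**Graphical criteria** A walk is *active* given $S$ if its colliders lie in $S$ and its interior non-colliders do not. Each of the following is equivalent to $x\not\perp y\mid S$ [Koster, 2002, Lauritzen, 1996]:

- Some walk from $x$ to $y$ is active given $S$.
- A path avoiding $S$ joins $x$ and $y$ in the moral graph of the ancestors of $S\cup\{x,y\}$.

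Every vertex of an active walk is such an ancestor. A collider outside $S$ that has a descendant in $S$ can be opened by a detour down to $S$ and back. Two DAGs are Markov equivalent exactly when they have the same skeleton and unshielded colliders [Verma and Pearl, 1990].

## 3 REVISITING THE QUADRATIC BEST CASE

### 3.1 CERTIFICATES

**Definition 1.** A set of tests is a *certificate* for $G$ if every DAG on $\mathbf V$ that gives the same outcomes is Markov equivalent to $G$. The minimum size of a certificate is $\mathrm{cert}(G)$.

This is a teaching set in the sense of Goldman and Kearns [1995]. The competing DAGs are unrestricted: they need not be sparse or connected.

The number $\mathrm{cert}(G)$ is exactly the fewest tests that a sound and complete algorithm can perform on $G$. Indeed, the tests performed by such an algorithm form a certificate. Conversely, an algorithm may run a smallest certificate first, stop if the outcomes match, and otherwise run DF-PC. It remains correct on every DAG.

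**Proposition 1.** *A chain has $\mathrm{cert}=m-1$. A collider hub, in which $m-1$ otherwise unconnected variables share one child, has $\mathrm{cert}\ge\binom{m-1}2$.*

The collider hub is the best case exhibited for DF-PC, so that example is far from the best case overall. Proofs are deferred to Appendix B.

### 3.2 THE BOTTLENECK OF GRAPHOID RULES

**Theorem 1** (One test per missing edge). *Consider any tests with their outcomes in $G$. Suppose that every independence model that obeys the rules of Appendix A and agrees with these outcomes separates each nonadjacent pair of $G$ by some set. Then at least $\binom m2-|\mathbf E|$ of the outcomes are independencies.*

*Remark* 1. PC already uses just one independence finding per missing edge. No graphoid engine can improve on this, even with auxiliary tests of any order. Bolt and van der Gaag [2019] give lower bounds on bases under the semi-graphoid rules. The added difficulty here is weak transitivity, which can separate a pair that occurs as the endpoints of no premise. We handle it by counting dimensions.

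## 4 BELOW THE QUADRATIC FLOOR

### 4.1 ALL CONNECTED GRAPHS OF BOUNDED DEGREE

**Theorem 2** (Linear certificates). *Every connected DAG has $\mathrm{cert}(G)=O(\Delta2^\Delta m)$. Among these tests, $O(\Delta^4m)$ suffice to rule out all missing edges.*

*Remark* 2. Dependence findings tie every variable to one reference variable. A few independence tests at a variable $u$ then exclude all distant neighbors of $u$ at once. For fixed $\Delta$, the tests can be listed from $G$ in polynomial time, which gives a nonadaptive procedure for checking a proposed graph.

The chain shows that linear growth is necessary in general. The empty graph and the collider hub show that neither connectivity nor bounded degree can simply be dropped.

### 4.2 POLYLOGARITHMIC CERTIFICATES

One might expect every variable to be needed as an endpoint at least once. Our main result shows otherwise.

**Theorem 3** (Best-case upper bound). *For every $m\ge9$, there is a DAG $G$ on $m$ variables with $\Delta\le34$ and a set of $O(\log^2m)$ tests on which no other DAG agrees with $G$.*

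By Theorem 1, graphoid rules need $(1-o(1))\binom m2$ tests on the same graph.

*Remark* 3. The graph has $O(\log m)$ layers of doubling size. A layer that has been identified can connect any chosen subset of its output variables to either endpoint of a test. One test can then rule out many connections at once. Next, a few dependence findings demand exactly as many separate common causes as the following layer has variables. By pigeonhole, each of those variables must play its intended role. This identifies the following layer with $O(\log m)$ further tests.

### 4.3 LIMITS OF DEDUCTION

**Theorem 4** (Best-case lower bound). *If $t$ tests form a certificate for a DAG on $m$ variables, then*
$$m\le 2t+(4t+1)2^t.$$
*If all of them have order at most $K$, then also $m\le(K+6)t+1$.*

Together with (1), this gives the following answer to our question.

| Deduction allowed | Order of tests | Best case over bounded-degree DAGs ($\Delta\le 34$) |
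|---|---|---|
| Graphoid rules | any | $\Omega(m^2)$ |
| All consequences of faithfulness | at most a fixed $K\ge1$ | $\Theta(m)$ |
| All consequences of faithfulness | any | $\Omega(\log m)$ and $O(\log^2m)$ |

## 5 CONCLUSION

The quadratic floor of deduce-first discovery comes from its inference rules. Faithfulness permits linear certificates for all connected bounded-degree graphs, and polylogarithmic certificates in the best case.

These are oracle results, with tests tailored to the graph. They do not give a faster worst-case learner. Theorems 2 and 3 also use large conditioning sets and dependence along long paths, so we make no finite-sample claim. We have not closed the gap between $\log m$ and $\log^2m$.

## References

B. Alspach. The wonderful Walecki construction. *Bulletin of the ICA*, 52, 2008.

T. Boege, A. D'Alì, T. Kahle, and B. Sturmfels. The geometry of gaussoids. *Foundations of Computational Mathematics*, 19, 2019.

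J. H. Bolt and L. C. van der Gaag. On minimum elementary-triplet bases for independence relations. *ISIPTA*, 2019.

P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. *AISTATS*, 2026.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.

R. C. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

J. Kim, I. Hwang, and S. Lee. Causal discovery with deductive reasoning: one less problem. *UAI*, 2024.

J. Kim and S. Lee. Don't test what you can deduce: causal discovery with logical inference.

J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8, 2002.

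S. L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

F. Matúš. Conditional independences in Gaussian vectors and rings of polynomials. In *Conditionals, Information, and Inference*. Springer, 2005.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.

B. Shipley. A new inferential test for path models based on directed acyclic graphs. *Structural Equation Modeling*, 7, 2000.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

## A GRAPHOID RULES

For disjoint sets $A,B,C,D$ and a further single variable $w$, with juxtaposition denoting union:

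- **Symmetry:** $A\perp B\mid C$ implies $B\perp A\mid C$.
- **Decomposition and composition:** $A\perp BD\mid C$ holds if and only if $A\perp B\mid C$ and $A\perp D\mid C$.
- **Weak union:** $A\perp BD\mid C$ implies $A\perp B\mid CD$.
- **Contraction:** $A\perp D\mid C$ and $A\perp B\mid CD$ imply $A\perp BD\mid C$.
- **Intersection:** $A\perp B\mid CD$ and $A\perp D\mid CB$ imply $A\perp BD\mid C$.
- **Weak transitivity:** $A\perp B\mid C$ and $A\perp B\mid Cw$ imply $A\perp w\mid C$ or $w\perp B\mid C$.

## B OMITTED PROOFS

### B.1 PROOF OF PROPOSITION 1

The upper bound for the chain is (1). For the lower bound, fix $1<i<m$ and add the edge $X_{i-1}\to X_{i+1}$ to the directed chain. This changes only independence outcomes in which $X_i$ is the sole conditioned variable between the endpoints. Hence $m-2$ different independence findings are needed. One dependence is also needed to exclude the empty graph.

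In the collider hub, adding an edge between two parents changes only tests with those two endpoints. Each pair of parents therefore needs its own test. ∎

### B.2 PROOF OF THEOREM 1

We use complex symmetric matrices as independence models, following Matúš [2005] and Boege et al. [2019]. If all principal minors of $\Sigma$ are nonzero, declare $A\perp B\mid C$ when
$$\Sigma_{AB\cdot C}:=\Sigma_{AB}-\Sigma_{AC}\Sigma_{CC}^{-1}\Sigma_{CB}=0.$$

This model obeys Appendix A. Symmetry, decomposition and composition are immediate. Weak union and contraction follow from
$$\Sigma_{AB\cdot CD}=\Sigma_{AB\cdot C}-\Sigma_{AD\cdot C}\,\Sigma_{DD\cdot C}^{-1}\,\Sigma_{DB\cdot C}.$$
So does weak transitivity, since an outer product vanishes only if a factor does. For intersection, substituting one premise into the other gives $\Sigma_{AB\cdot C}\Sigma_{BB\cdot C}^{-1}\Sigma_{BB\cdot CD}=0$. Thus $\Sigma_{AB\cdot C}=0$, and likewise $\Sigma_{AD\cdot C}=0$.

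Let $N=\binom m2-|\mathbf E|$. Choose a conditioning set $S_{xy}$ for each nonadjacent pair. At the identity matrix, the differential of $\Sigma_{xy\cdot S_{xy}}$ is $d\Sigma_{xy}$. These $N$ functions therefore have independent differentials on a neighborhood $U$ of the identity, and their common zeros in $U$ form a complex manifold of codimension $N$. There are finitely many choices of the sets $S_{xy}$, so one $U$ works for all. Let $Y$ be the union of the resulting manifolds.

Take a covariance matrix $\Sigma_0\in U$ faithful to $G$. A linear Gaussian model with unit noise variances and generic small weights provides one [Spirtes et al., 2000]. Let $X$ be the zero set of the $t_0$ functions belonging to independence outcomes. Dependence outcomes persist near $\Sigma_0$, so the hypothesis gives $X\subseteq Y$ near $\Sigma_0$.

The zero set of $t_0$ holomorphic functions has codimension at most $t_0$ at each of its points [Gunning and Rossi, 1965]. Since $\Sigma_0\in X$, we obtain $t_0\ge N$. ∎

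### B.3 PROOF OF THEOREM 2

We begin with two families of local tests:

1. One separating test for each pair at distance two in the skeleton.
2. $CI(u;v\mid S)$ for each ordered adjacent pair and each $S\subseteq\mathrm{adj}(u)\setminus\{v\}$.

Let $H$ agree with $G$ on all tests in this proof. Call an edge of $H$ *extra* if its ends are nonadjacent in $G$.

It suffices to show that there are no extra edges. In that case, an edge of $G$ missing from $H$ would have its ends separated by the $H$-parents of one of them, contradicting family 2. The skeletons then agree, and family 1 determines the unshielded colliders.

Let $M$ be the moral graph of $G$. Write $N(u)$ for the neighbors of $u$ in $M$, and $N[u]=N(u)\cup\{u\}$. By family 1, no extra edge joins $u$ to $N(u)$. We are done if $M$ is complete, so assume it is not.

**Conditioning sets.** Let $T$ be the set of sinks of $G$. Let $T^+\supseteq T$ be the set of vertices $u$ for which $N(u)$ is a clique of $M$. Since $M$ is connected and not complete, we can fix $r\notin T^+$.

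Call $B\subseteq T^+$ *connecting* if $r\not\perp v\mid B$ in $G$ for all $v\notin B\cup\{r\}$. Every $B$ with $T\subseteq B\subseteq T^+$ is connecting. This is because all vertices are ancestors of $T$, and shortest paths in $M$ have no interior vertex in $T^+$.

Choose an inclusion-minimal connecting set $T_0\subseteq T$. For each $s\in T_0$, there is a vertex $y_s$ with $r\perp y_s\mid T_0\setminus\{s\}$. We have $y_s\ne s$: an active walk given $T_0$ reaches a parent of $s$, extends to $s$, and can be stopped at its first visit to $s$.

Properly color the skeleton with $\Delta+1$ colors. Let $\mathcal B$ consist of $T_0$, $T$, $T^+$, and $T\cup(T^+\cap C)$ for each color class $C$. All these sets are connecting. Add the following tests:

3. For each $v\notin T^+$, choose $p,q\in N(v)$ nonadjacent in $M$. Test each pair among $v,p,q$ given all other variables.
4. $CI(r;v\mid B)$ for $B\in\mathcal B$ and $v\notin B\cup\{r\}$, and $CI(r;y_s\mid T_0\setminus\{s\})$ for $s\in T_0$.
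5. $CI(u;x\mid(B\cup N(u))\setminus\{u,x\})$ for $B\in\mathcal B$, every $u$, and every $x\notin N[u]$ that equals $r$ or is adjacent in $G$ to a member of $N[u]$.

Family 5 returns independence because it conditions on $N(u)$. Family 3 shows that all sinks of $H$ lie in $T^+$, because the moral neighbors of a sink form a clique. Family 2 has $O(\Delta2^\Delta m)$ tests, and the others have $O(\Delta^4m)$.

**Claim.** *In $H$, no walk from $r$ that is active given some $B\in\mathcal B$ uses an extra edge.*

Otherwise, stop the walk just after its first extra edge, traversed from $w$ to $u$. Recall that $w\notin N[u]$. On the part from $r$ to $w$, let $x$ be the vertex following the last visit to $N[u]$, or let $x=r$ if there is no such visit. The walk from the last occurrence of $x$ to $u$ has its interior outside $N[u]\cup\{x\}$. It is therefore active in a test of family 5, a contradiction.

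**Excluding an extra edge $u\to v$.** By family 4, for every $B\in\mathcal B$, each vertex outside $B$ is reached from $r$ by a walk in $H$ active given $B$. We use these walks to contradict the claim.

*Case 1: $v\notin T^+$.* Reach $v$ given $T^+$. Follow a directed path until it first meets $T^+$, return along it, and append $v\leftarrow u$. This walk is active.

*Case 2: $v\in T^+$, and $H$ has a non-extra edge $p\to v$ with $p\notin T$.* Let $C$ be the color class of $v$. The set $B=T\cup(T^+\cap C)$ contains $v$ but not $p$. Reach $p$ given $B$ and append $p\to v\leftarrow u$.

*Case 3: $v\in T^+$, and every non-extra edge into $v$ starts in $T$.*

- If $v\notin T$, reach $v$ given $T$. The last edge is not extra, and it cannot point into $v$, since its tail would be conditioned. We may therefore append $v\leftarrow u$.
- If $v\in T\setminus T_0$, no non-extra edge enters $v$, because sinks of $G$ are nonadjacent. The same argument applies given $T_0$.
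- If $v\in T_0$, again no non-extra edge enters $v$. But an active walk from $r$ to $y_v$ given $T_0$ must use $v$ as a collider, since $r\perp y_v\mid T_0\setminus\{v\}$.

Each case contradicts the claim. ∎

### B.4 PROOF OF THEOREM 3

**The graph.** A *ladder* with $n$ rungs consists of two directed paths $a_0\to\dots\to a_n$ and $b_0\to\dots\to b_n$, together with
$$a_i\to p_i\to u_i\leftarrow q_i\leftarrow b_i\qquad(1\le i\le n).$$
The $u_i$ are its *terminals*. Its moral graph adds the edges $p_iq_i$, and its only triangles are $p_iq_iu_i$.

Take ladders on sets $V_1,\dots,V_L$, with moral graphs $\Lambda_1,\dots,\Lambda_L$. Layer $\ell<L$ has $n_\ell=30\cdot2^{\ell-1}$ rungs, and layer $L$ has between $1$ and $30\cdot2^{L-1}$.

For each layer, add two sources $e_\ell,f_\ell$, both parents of its $a_0$ and $b_0$. Let $R$ consist of these sources and at most eight isolated vertices. A new rung adds five vertices and a new layer starts with nine, so every $m\ge9$ is attainable with $L=O(\log m)$.

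For $\ell<L$, divide $V_{\ell+1}$ into 15 *classes*, by letter and by index modulo three. Each class is independent in $\Lambda_{\ell+1}$ and has fewer than $n_\ell$ members. For even $n$, the complete graph $K_n$ decomposes into $n/2$ Hamiltonian paths [Alspach, 2008]. We can thus assign to the nonempty classes $C$ edge-disjoint paths $F_C$ on the terminals of $V_\ell$, where $F_C$ has $|C|$ edges.

Match the members of $C$ with the edges of $F_C$, and make each member a parent of the two ends of its edge. The edges of $F_C$ are not themselves edges of $G$. This completes $G$, whose degrees are at most $2+30+2$.

**The induction.** Put $U_\ell=V_\ell\cup\dots\cup V_L\cup R$ and $U_{L+1}=R$. Let $H$ agree with $G$ on all tests below. We prove the following statements.

- $(A_\ell)$: $U_\ell$ is ancestral in $H$. The moral graph of $H[U_\ell]$, restricted to $V_\ell$, is a subgraph of $\Lambda_\ell$.
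- $(B_\ell)$: $H[V_\ell]=G[V_\ell]$, and $U_{\ell+1}$ is ancestral in $H$.

To obtain $(A_1)$, test each pair in $V_1$ given all other variables. This takes $O(1)$ tests.

**Lemma 1.** *Given $(A_\ell)$, a constant number of tests establish $(B_\ell)$.*

*Proof.* Let $M\subseteq\Lambda_\ell$ be the graph in $(A_\ell)$. Consider these induced paths of $\Lambda_\ell$:

- $a_0\cdots a_n$ and $b_0\cdots b_n$;
- $a_1p_1q_1b_1b_2b_3q_3p_3a_3a_4a_5p_5\cdots$, which crosses all odd rungs;
- the analogous path crossing all even rungs, if there are any.

For each such path $\pi$, test its endpoints given $U_\ell\setminus\pi$. In $G$ they are dependent. Since $U_\ell$ is ancestral in $H$, they are connected in $M[\pi]$. As $\pi$ is induced, all its edges belong to $M$.

Write $e=e_\ell$, $f=f_\ell$ and $S=U_{\ell+1}\setminus\{e,f\}$. Add the following tests, together with their counterparts for $b_0,b_1$:
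$$e\perp f\mid S,\qquad e\not\perp f\mid S\cup\{a_0\},\qquad e\perp a_1\mid S\cup\{a_0\}.\tag{2}$$
If $a_0$ were an ancestor of $U_{\ell+1}$ in $H$, the first two tests would use the same moral graph, and their outcomes would be incompatible. Hence no descendant of $a_0$ or $b_0$ lies in $U_{\ell+1}$. Moreover, an active walk for the second test must enter $a_0$ with an arrowhead. The third test therefore excludes $a_1\to a_0$.

Suppose $x$ is a descendant of $a_0$ or $b_0$, and $xy\in M$ lies in no triangle of $\Lambda_\ell$. A common child of $x$ and $y$ in $U_\ell$ would lie in $V_\ell$ and create a triangle. So $x$ and $y$ are adjacent in $H$. In particular, $a_0\to a_1$.

Once $a_{i-1}\to a_i$ is known, the edges from $a_i$ to $p_i$ and $a_{i+1}$ are present by the same observation. They point away from $a_i$, because neither vertex is a moral neighbor of $a_{i-1}$. The same argument applies to the $b_i$ and $q_i$.

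Finally, test $a_0$ against $b_0$ given $U_{\ell+1}\cup\{q_1,\dots,q_n\}$, and given $U_{\ell+1}\cup\{p_1,\dots,p_n\}$. Both tests return independence, which excludes $p_i\to q_i$ and $q_i\to p_i$. Since $p_iq_i\in M$, these vertices have a common child in $V_\ell$, and it can only be $u_i$.

Thus $H[V_\ell]$ is the ladder. All its vertices descend from $a_0$ or $b_0$, so none has a child in $U_{\ell+1}$. ∎

**Probes.** Fix $\ell<L$ and put $W=V_{\ell+1}$. For disjoint sets $A,B$ of terminals of $V_\ell$ and a set $Z\subseteq W$, the *probe* $(A,B,Z)$ tests $a_0$ against $b_0$ in layer $\ell$, given
$$(U_{\ell+1}\setminus Z)\ \cup\ A\cup B\ \cup\ \{p_i:u_i\notin A\}\ \cup\ \{q_i:u_i\notin B\}.$$
Call two terminals *linked* if some component of $\Lambda_{\ell+1}[Z]$ contains a $G$-parent of each. The probe is *valid* if no terminal of $A$ is linked to one of $B$.

A valid probe returns independence in $G$. To see this, note that terminals of $V_\ell$ outside $A\cup B$ are not ancestors of the test variables. Collect all $a_i$, the unconditioned $p_i$, and the components of $\Lambda_{\ell+1}[Z]$ that contain a parent of $A$. In the relevant moral graph, no edge joins this set to another unconditioned vertex, and the set omits $b_0$.

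**Lemma 2.** *There are $O(\log n_\ell)$ valid probes that meet all the following requirements. Here $u,v$ are distinct terminals of $V_\ell$, and parenthood refers to $G$.*

1. *If $u,v$ are not adjacent on $F_C$, some probe has $u\in A$, $v\in B$ and $Z=C$.*
2. *If $w\in W$ is not a parent of $u$, some probe has $u\in A$, $v\in B$ and $w\in Z$.*
3. *Let $w,w'\in W$ be nonadjacent in $\Lambda_{\ell+1}$. Suppose $w$ is a parent of $u$ but not $v$, and $w'$ is a parent of $v$ but not $u$. For each $c\in U_{\ell+1}\setminus\{w,w'\}$, some probe has $u\in A$, $v\in B$, $w,w'\in Z$ and $c\notin Z$.*

*Proof.* We use a standard random covering argument. Put each terminal independently in $A$, in $B$, or in neither, with equal probabilities. Let $Z$ be one of the 15 classes or a uniformly random subset of $W$, each option having probability $1/16$. Then remove from $A$ every terminal linked to $B$. The resulting probe is valid.

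A requirement is met if its stated memberships hold initially and $u$ is not removed. The following additional events ensure the latter:

- For (1), the at most two neighbors of $u$ on $F_C$ lie outside $B$.
- For (2), no parent of $u$ lies in $Z$.
- For (3), the other parents of $u$ and the $\Lambda_{\ell+1}$-neighbors of $w$ lie outside $Z$, and the other child of $w$ in $V_\ell$ lies outside $B$.

In each case, we have prescribed a bounded number of mutually consistent choices. The success probability is thus at least an absolute constant. The condition on $c$ is automatic unless $c\in W$, so there are $O(n_\ell^3)$ distinct requirements. A union bound over $O(\log n_\ell)$ independent probes finishes the proof. ∎

**Lemma 3.** *Given $(A_\ell)$ and $(B_\ell)$, these probes and at most 15 further tests establish $(A_{\ell+1})$. They also show that $G$ and $H$ have the same edges from $W$ to $V_\ell$.*

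*Proof.* A *$Z$-arc* is a walk in $H$ between vertices of $V_\ell$, with nonempty interior in $U_{\ell+1}$, that is active given $U_{\ell+1}\setminus Z$. Since $U_{\ell+1}$ is ancestral, both end edges of an arc point into $V_\ell$.

A probe that returns independence excludes $Z$-arcs from $A$ to $B$, from $B$ to any $a_i$ or $p_i$, and from $A$ to any $b_i$ or $q_i$. Indeed, the ladder's directed paths would extend such an arc to a walk from $a_0$ to $b_0$. Each new collider is conditioned or has a conditioned descendant, and each new non-collider is unconditioned.

Fix a class $C$. Lemma 2(1) now gives:

> $(\ast)$ A $C$-arc with a terminal $u$ at one end has, at its other end, either $u$ or a neighbor of $u$ on $F_C$.

Write $F_C=v_0\cdots v_k$, where $k=|C|$, and add the test
$$v_0\not\perp v_k\mid U_\ell\setminus(C\cup\{v_0,v_k\}).$$
A shortest active walk for this test in $H$ stays in $U_\ell$. Its interior vertices in $V_\ell$ are colliders, and its endpoints have no children in $U_\ell$. It is therefore a concatenation of $C$-arcs. By $(\ast)$, for each $i$ it contains an arc $\alpha_i$ between $v_{i-1}$ and $v_i$.

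Since $\alpha_i$ has arrowheads at both ends, it contains a fork $\leftarrow w_i\to$, and $w_i\in C$. Suppose $w_i$ also occurs on $\alpha_j$ with $j\ne i$. Joining either half of $\alpha_i$ to either half of $\alpha_j$ at $w_i$ gives a $C$-arc. One of these arcs joins terminals at distance at least two on $F_C$, contradicting $(\ast)$.

Hence $w_1,\dots,w_k$ are distinct. They exhaust $C$, so $w_i$ is the only member of $C$ on $\alpha_i$. The vertices next to the ends of $\alpha_i$ are non-colliders and must therefore equal $w_i$. Thus $v_{i-1}\leftarrow w_i\to v_i$ in $H$. By $(\ast)$, $w_i$ has no third child in $V_\ell$.

Every $w\in W$ now has exactly two $H$-children $u,v$ in $V_\ell$, both terminals. If $u$ were not a $G$-child of $w$, the arc $u\leftarrow w\to v$ would contradict the probe in Lemma 2(2). So the edges from $W$ to $V_\ell$ agree.

Finally, let $w,w'$ be distinct and nonadjacent in $\Lambda_{\ell+1}$. Their pairs of children in $V_\ell$ differ, so we can choose $u,v$ as in Lemma 2(3). An $H$-edge between $w$ and $w'$ gives an arc from $u$ to $v$. A common child $c\in U_{\ell+1}$ gives the arc $u\leftarrow w\to c\leftarrow w'\to v$. The probes exclude both, which proves $(A_{\ell+1})$. ∎

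**The remaining edges.** By induction, all layers and all edges between consecutive layers are correct, and every $U_\ell$ is ancestral in $H$. Marginal tests on all pairs in $R$ exclude edges inside $R$. It remains to examine edges into $V_\ell$ from a set $Y$, where $Y$ is a layer $V_k$ with $k\ge\ell+2$ or a single vertex of $R$.

Let $X$ be the nonterminals of $V_\ell$, omitting $a_0,b_0$ if $Y$ is $\{e_\ell\}$ or $\{f_\ell\}$. Test $a_1\in X$ against any one $y\in Y$, given $U_\ell\setminus(X\cup Y)$. In $G$ this returns independence, because the moral graph of $G[U_\ell]$ has no edge between $X$ and $Y$.

In $H$, every vertex of $X\cup Y$ is an ancestor of the test variables, and each of $X$ and $Y$ is connected in the relevant moral graph. An edge from $Y$ to $X$ would join them. So would an edge from $Y$ to a terminal $u_i$, through its parent $p_i$. No such edge exists.

Only the edges from $e_\ell,f_\ell$ to $a_0,b_0$ remain possible. The dependence in (2) now forces $e_\ell\to a_0\leftarrow f_\ell$, and likewise for $b_0$. Therefore $H=G$.

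The total number of tests is $\sum_{\ell<L}O(\log n_\ell)+O(L^2)=O(\log^2m)$. ∎

### B.5 PROOF OF THEOREM 4

For each dependence outcome, choose a shortest active walk in $G$. Such a walk visits each vertex at most twice. Otherwise, two visits would be entered with the same edge mark, and the part between them could be deleted.

Removing all edges unused by these walks preserves every outcome. Since the tests form a certificate, there are no unused edges. Hence $G$ has maximum degree at most $4t$.

At least $m-2t$ variables are never endpoints. Group them according to which of the $t$ conditioning sets contain them. Permuting a group $Q$ fixes every test, so it must preserve the skeleton of $G$.

If a member of $Q$ has a neighbor $z$, then $z$ is adjacent to all of $Q\setminus\{z\}$, and so $|Q|\le4t+1$. If all members are isolated, then $|Q|\le1$, since joining two of them would change no outcome. There are at most $2^t$ groups, which proves the first inequality.

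Tests of order at most $K$ mention at most $(K+2)t$ variables. The unmentioned variables form a single group, which proves the second. ∎
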